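\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\S{\mathbb{S}}
\def\W{\mathbb{W}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\F{\mathbb{F}}
\def\B{\mathcal{B}}
\def\one{\mathbf{1}}

\title{A Direct Proof of the Feinberg--Kasyanov Criterion\\
for Semi-Uniform Feller Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns semi-uniform Feller continuity, a property of transition
probabilities that ensures weak continuity of nonlinear filters. For Borel
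subsets of Polish spaces, Feinberg and Kasyanov (2022) proved that a stochastic
kernel has this property if and only if its defining limit relation holds for
some countable set of bounded continuous functions that determines weak
convergence and contains the constant one. Their proof passes through
conditional distributions and an earlier characterization of semi-uniform
Feller kernels. The proof given here applies the definition of a
convergence-determining set to a single sequence of measures, each glued
together from two values of the kernel. It also shows that the set of functions
need not be countable.
\end{abstract}

\section{Introduction}\label{s1}

A control problem with hidden states is usually solved by taking the posterior
distribution of the hidden state, called the belief, as a new state; see
\cite{Rh,Yu} for models with Borel spaces. Standard results on the existence of
optimal policies then call for weak continuity of the transition probability
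for beliefs. Weak continuity of the original model does not guarantee this
\cite[Example~4.1]{FKZ}.

Feinberg, Kasyanov, and Zgurovsky \cite{FKZ} proved that the transition
probability for beliefs is weakly continuous when hidden states move according
to a weakly continuous kernel and the observation kernel is continuous in total
variation. Kara, Saldi, and Y\"uksel \cite{KSY} found another proof, which led
them to a more general sufficient condition, Assumption~(M), formulated for a
countable set of test functions. Semi-uniform Feller kernels were introduced in
\cite{FKZ1}, and it was shown in \cite{FKZ2} that their continuity property
survives the passage to beliefs. Feinberg and Kasyanov \cite[Theorem~4]{FK}
connected these two approaches: an abstract form of Assumption~(M), which is
Assumption~\ref{ass:M} below, is equivalent to semi-uniform Feller continuity.

The substance of this equivalence is the sufficiency of Assumption~\ref{ass:M}.
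The proof in \cite{FK} disintegrates the kernel and, as in
\cite[Section~3]{KSY}, obtains $L_1$-convergence of the conditional
expectations of the test functions. It then passes to a subsequence along which
they converge almost surely. Countability is needed here, because one
subsequence and one null set must serve all test functions. The conditional
distributions therefore converge weakly almost surely along the subsequence,
and the conclusion is drawn from a characterization of semi-uniform Feller
kernels established in \cite{FKZ1,FKZ2}; see \cite[Theorem~3]{FK}.

This note proves the same theorem without disintegration, almost sure
convergence, or any earlier result on semi-uniform Feller kernels. All these
steps are replaced with the identity \eqref{eq:key}, which expresses the
quantity to be estimated as the difference between an integral against a
nonnegative measure and an integral against a \emph{fixed} probability measure.
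The ingredients are familiar. Testing a supremum on nearly extremal sets is a
standard device, sets depending on $n$ also appear in \cite[Section~3.1]{KSY},
and gluing two measures along an event is a common construction. The
contribution is the observation that gluing proves the theorem directly. I am
not aware of an earlier proof of this kind.

Section~\ref{s2} contains the theorem, its proof, and two examples concerning
its hypotheses. Section~\ref{s3} recalls how the theorem applies to filters.

\section{Criterion for Semi-Uniform Feller Continuity}\label{s2}

For a metric space $\S$, write $\B(\S)$ for its Borel $\sigma$-field, $\P(\S)$
for the set of probability measures on $\B(\S)$, and $C_b(\S)$ for the set of
bounded continuous real functions on $\S$. The function identically equal to
one is denoted by $\one$. Weak convergence of $\mu^{(n)}\in\P(\S)$ to
$\mu\in\P(\S)$ means that
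\begin{equation}\label{eq:weak}
\int_\S f\,d\mu^{(n)}\to\int_\S f\,d\mu\qquad\text{as }n\to\infty
\end{equation}
for every $f\in C_b(\S)$. A set $\F\subset C_b(\S)$ \emph{determines weak
convergence} on $\P(\S)$ if, for all $\mu,\mu^{(1)},\mu^{(2)},\ldots\in\P(\S)$,
the validity of \eqref{eq:weak} for every $f\in\F$ implies its validity for
every $f\in C_b(\S)$.

If $\S$ is separable, then some countable subset of $C_b(\S)$ determines weak
convergence on $\P(\S)$ \cite[Chapter~II, Theorem~6.6]{Part}. This textbook
fact is the only result cited in the proof below. As in \cite{FK}, it is needed
only for necessity.

Let $\S_1$, $\S_2$, $\S_3$ be Borel subsets of Polish spaces. Throughout this
section $\Psi$ is a stochastic kernel on $\S_1\times\S_2$ given $\S_3$, that
is, a family of probability measures $\Psi(\,\cdot\,|s_3)$ on $\S_1\times\S_2$
depending measurably on $s_3\in\S_3$. For $B\in\B(\S_2)$, the finite measure
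$A\mapsto\Psi(A\times B|s_3)$ on $\S_1$ is denoted by $\Psi(\,\cdot\,,B|s_3)$.

\begin{definition}[\cite{FKZ1}]\label{def:SUF}
The kernel $\Psi$ is \emph{semi-uniform Feller} if every $f\in C_b(\S_1)$ has
the following property: whenever $s_3^{(n)}\to s_3$ in $\S_3$,
\begin{equation}\label{eq:SUF}
\lim_{n\to\infty}\ \sup_{B\in\B(\S_2)}
\left|\int_{\S_1}f(s_1)\Psi(ds_1,B|s_3^{(n)})
-\int_{\S_1}f(s_1)\Psi(ds_1,B|s_3)\right|=0.
\end{equation}
\end{definition}

The next assumption asks for this property only on a set of test functions.

\begin{assumption}[{\cite[Assumption~3]{FK}}, after \cite{KSY}]\label{ass:M}
There is a countable set $\F\subset C_b(\S_1)$ such that $\F$ determines weak
convergence on $\P(\S_1)$, $\one\in\F$, and every $f\in\F$ satisfies
\eqref{eq:SUF} whenever $s_3^{(n)}\to s_3$ in $\S_3$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~4]{FK}}]\label{th:main}
Assumption~\ref{ass:M} is necessary and sufficient for the kernel $\Psi$ to be
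semi-uniform Feller.
\end{theorem}

\begin{proof}
\emph{Necessity.} Since $\S_1$ is separable, some countable subset of
$C_b(\S_1)$ determines weak convergence. Add $\one$ to it. If $\Psi$ is
semi-uniform Feller, then all functions in the resulting set satisfy
\eqref{eq:SUF}.

\emph{Sufficiency.} Let $\F$ be as in Assumption~\ref{ass:M}. Fix
$g\in C_b(\S_1)$ and a sequence $s_3^{(n)}\to s_3$ in $\S_3$. Denote by
$\Delta_n(f,B)$ the difference of the two integrals in \eqref{eq:SUF}. Since
$g$ is bounded, there are sets $B_n\in\B(\S_2)$ with
\begin{equation}\label{eq:choice}
\sup_{B\in\B(\S_2)}|\Delta_n(g,B)|\le|\Delta_n(g,B_n)|+\frac1n,
\qquad n=1,2,\ldots.
\end{equation}
Define a probability measure $\mu$ and finite nonnegative measures $\mu^{(n)}$
on $\S_1$ by
\[
\mu:=\Psi(\,\cdot\,,\S_2|s_3),\qquad
\mu^{(n)}:=\Psi(\,\cdot\,,B_n|s_3^{(n)})+\Psi(\,\cdot\,,\S_2\setminus B_n|s_3).
\]
The contributions of $\S_2\setminus B_n$ to $\mu^{(n)}$ and to $\mu$ coincide.
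Therefore,
\begin{equation}\label{eq:key}
\int_{\S_1}f\,d\mu^{(n)}-\int_{\S_1}f\,d\mu=\Delta_n(f,B_n),
\qquad f\in C_b(\S_1).
\end{equation}

By \eqref{eq:key} and Assumption~\ref{ass:M},
$\int f\,d\mu^{(n)}\to\int f\,d\mu$ for every $f\in\F$. The choice $f=\one$
gives $m_n:=\mu^{(n)}(\S_1)\to1$. Thus, for all large $n$, $\mu^{(n)}/m_n$ is a
probability measure, and
\begin{equation}\label{eq:norm}
\frac1{m_n}\int_{\S_1}f\,d\mu^{(n)}\to\int_{\S_1}f\,d\mu
\end{equation}
for every $f\in\F$. Because $\F$ determines weak convergence, \eqref{eq:norm}
also holds for $f=g$. Multiplying by $m_n\to1$ gives
$\int g\,d\mu^{(n)}\to\int g\,d\mu$. By \eqref{eq:key}, this says that
$\Delta_n(g,B_n)\to0$, and \eqref{eq:choice} yields \eqref{eq:SUF} for $g$.
\end{proof}

\begin{remark}\label{rem:general}
The proof of sufficiency does not use countability of $\F$. Hence
Theorem~\ref{th:main} remains true if the word ``countable'' is deleted from
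Assumption~\ref{ass:M}. That proof also applies word for word when $\S_1$ and
$\S_3$ are arbitrary metric spaces, $\S_2$ is an arbitrary measurable space,
and $\S_1\times\S_2$ carries the product $\sigma$-field.
\end{remark}

The first example shows that the extension to uncountable sets cannot be
obtained just by selecting a countable subset of $\F$. The second one shows
that the condition $\one\in\F$ cannot be omitted.

\begin{example}\label{ex:trig}
Let $\S_1=\R$, and let $\F$ consist of the functions $s\mapsto\cos\theta s$ and
$s\mapsto\sin\theta s$, $\theta\in\R$. This set contains $\one$, and it
determines weak convergence by L\'evy's continuity theorem. No countable subset
of $\F$ does so. Indeed, given frequencies $\theta_1,\theta_2,\ldots$,
Dirichlet's theorem on simultaneous approximation provides integers $k_n\ge n$
with $|e^{i\theta_jk_n}-1|<1/n$ for $j=1,\ldots,n$. The Dirac measures
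$\mu^{(n)}=\delta_{k_n}$ and $\mu=\delta_0$ satisfy \eqref{eq:weak} for all
functions in $\F$ with these frequencies, but $\delta_{k_n}$ does not converge
weakly to $\delta_0$.
\end{example}

\begin{example}\label{ex:one}
Let $\S_1=\{0,1\}$, $\S_2=\S_3=[0,1]$, and
$\Psi(\,\cdot\,|s_3)=\delta_{(0,s_3)}$. The single function $f(s_1)=s_1$
determines weak convergence on $\P(\S_1)$. It satisfies \eqref{eq:SUF}, since
both integrals vanish. However, for $s_3^{(n)}=1/n$ and $s_3=0$ one has
$\Delta_n(\one,\{0\})=-1$ for all $n$, so $\Psi$ is not semi-uniform Feller.
\end{example}

\section{Continuity of Transition Probabilities for Beliefs}\label{s3}

This section follows \cite[Sections~3 and~4]{FK} and plays no part in the proof
above. Let the sets $\W$ of hidden states, $\Y$ of observations, and $\A$ of
actions be Borel subsets of Polish spaces, and equip $\P(\W)$ with the topology
of weak convergence. The dynamics of a Markov decision process with incomplete
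information is described by a stochastic kernel $P$ on $\W\times\Y$ given
$\W\times\Y\times\A$. If the current belief is $z\in\P(\W)$, then the next
hidden state and the next observation have the joint distribution
\[
R(\,\cdot\,|z,y,a):=\int_\W P(\,\cdot\,|w,y,a)\,z(dw).
\]
Let $H(z,y,a,y')\in\P(\W)$ be a jointly measurable version of the conditional
distribution, under $R(\,\cdot\,|z,y,a)$, of the hidden state given the
observation $y'$; see \cite[Proposition~7.27]{BS}. The pair formed by the
belief and the observation has the transition probability
\[
q(D\times C|z,y,a):=\int_C\mathbf{I}\{H(z,y,a,y')\in D\}\,R(\W,dy'|z,y,a),
\]
where $D\in\B(\P(\W))$, $C\in\B(\Y)$, $\mathbf{I}$ denotes an indicator, and
$R(\W,\,\cdot\,|z,y,a)$ is the marginal on $\Y$. According to
\cite[Theorem~6.2]{FKZ2}, restated as \cite[Theorem~5]{FK}, if one of the
kernels $P$, $R$, $q$ is semi-uniform Feller, then so are the other two. This
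gives the following statement, which for countable $\F$ is contained in
\cite{FK}.

\begin{corollary}\label{cor:filter}
Let a set $\F\subset C_b(\W)$, countable or not, contain $\one$ and determine
weak convergence on $\P(\W)$. Let $\S_1=\W$ and $\S_2=\Y$, and let $\Psi$ be
either $P$ or $R$. Then $q$ is semi-uniform Feller if and only if every
$f\in\F$ satisfies \eqref{eq:SUF} along all convergent sequences of parameters
of $\Psi$. In this case the distribution $q(\,\cdot\,,\Y|z,y,a)$ of the next
belief is weakly continuous in $(z,y,a)$.
\end{corollary}

\begin{proof}
By Definition~\ref{def:SUF}, Theorem~\ref{th:main}, and
Remark~\ref{rem:general}, the condition on $\F$ holds exactly when $\Psi$ is
semi-uniform Feller. By the result just quoted, this happens exactly when $q$
is semi-uniform Feller. For the last assertion, apply Definition~\ref{def:SUF}
to $q$ and take $B=\Y$.
\end{proof}

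For instance, if $\W=\R$, then by Example~\ref{ex:trig} weak continuity of the
filter follows once \eqref{eq:SUF} is verified for the kernel $P$ and the
functions $w\mapsto\cos\theta w$ and $w\mapsto\sin\theta w$, separately for
each $\theta\in\R$.

\end{document}
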